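# Relay-Mimic: Merging Experts into One Small Memoryless Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent assembled from several experts must normally remember, or be told, which expert it is following. A classical theorem says that this is unnecessary, because some stationary policy visits every state and action equally often. That policy can be infeasible to compute, even for two constant experts. We prove that a version of the theorem nevertheless holds for networks of bounded size. Suppose that the environment and a teacher with $N$ memory states are circuits of size $C$, and that the effective horizon is $H$. Then one stationary policy of size $\tilde O(NCH^5/\epsilon^4)$ matches the teacher's return within $\epsilon$ for **every** reward of size $C$. For mixtures of experts, the size can be made independent of the number of experts. Nothing is assumed about realizability, coverage or mixing. The policy comes from a fixed point of an on-policy distillation rule that we call "Relay-Mimic". We also show that merging experts from their policies and Q-values alone is PPAD-complete, and that it takes polynomial time if the student is given a clock.

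## 1 Introduction

A common way to build a general agent is to train specialists and distill them into one network. Actor-Mimic (Parisotto et al., 2016) did this for Atari games with a feedforward student that receives no task label. It turns expert Q-values into Boltzmann policies, fits them by cross-entropy on states that the student visits, and analyzes the result as a fixed point. Its performance guarantee applies when the final imitation loss is small.

That condition fails when different experts reach the same states and disagree there. Take two experts that always play $+1$ and always play $-1$. One task rewards a first action of $+1$, and another rewards repeating the first action. Following a randomly chosen expert earns half of the first reward and all of the second. Regressing on both experts at the student's states yields a fair coin everywhere, which loses half of the second reward at any network size.

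The classical remedy is to weight each expert by the posterior probability that it produced the current state (Derman & Strauch, 1966; Altman, 1999). This preserves the return of every task, and it is the usual justification for restricting attention to stationary policies. It says nothing about the size of the policy, and computing the posterior can require breaking a pseudorandom generator. So it leaves a basic question open. Can a small memoryless network do everything that a team of small networks can do?

We prove that it can, on all efficiently computable tasks at once (Theorem 2). The student never estimates the posterior. At each step it chooses an expert from a Boltzmann distribution over a weighted sum of the experts' values. A fixed-point argument supplies weights for which the gains and losses from switching experts cancel in every task. The same theorem removes step counters, options and any other memory of logarithmically many bits, and it closes the duality gap of constrained reinforcement learning at polynomial cost in network size. We then show which parts of the size bound are necessary and determine the complexity of merging from the experts' outputs.

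## 2 Background: Stationary Policies and Their Size

Consider a Markov decision process (MDP) with finite state and action sets, transition kernel $P$, initial distribution $\mu$ and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Any behavior $\pi$ has an occupancy measure
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}_\pi(s_t=s,\ a_t=a).$$
A *task* is a reward function $r(s,a)\in[0,1]$, and its return is $J_r(\pi)=\mathbb E_{d^\pi}[r]$. A policy is *stationary* if its action distribution depends only on the current state. The classical theorem states that the stationary policy $d^\pi(s,a)/\sum_{a'}d^\pi(s,a')$ has occupancy measure $d^\pi$.

A *teacher* $E$ with $N$ *modes* starts from a pair $(s_0,y_0)$, where $s_0\sim\mu$ and the mode $y_0\in[N]$ may be correlated with $s_0$. In state $s$ and mode $z$, it draws an action and its next mode from $E(\cdot,\cdot\mid s,z)$. The mode may be a task label, the active option or the state of a finite controller. A *mixture* draws one of several teachers, independently of $s_0$, and follows it throughout. A mixture of $L$ teachers with $N$ modes is itself a teacher with $LN$ modes.

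The teacher's *critic* for task $r$ is
$$V_r(s,z)=(1-\gamma)\,\mathbb E_E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\ \Big|\ \text{start in state }s\text{ and mode }z\Big]\in[0,1].$$

To discuss size, we encode states, actions and modes as bit strings. *Size* means the number of gates, inputs and outputs of a Boolean circuit with fan-in two and access to fair coins. Such a circuit can be written as a ReLU network of proportional size. The size of the environment is that of a circuit sampling $P(\cdot\mid s,a)$, which we call the simulator. The size of a task is that of a deterministic circuit computing its reward in binary. The notation $\tilde O$ hides polylogarithmic factors.

We use the following standard bound, in which $\mathrm{TV}$ is total variation distance.

**Lemma 1.** *For stationary policies $\pi$ and $\pi'$,*
$$\mathrm{TV}(d^\pi,d^{\pi'})\le H\,\mathbb E_{s\sim d^\pi}\,\mathrm{TV}\big(\pi(\cdot\mid s),\pi'(\cdot\mid s)\big).$$

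*Proof.* Couple the two runs maximally until their actions first differ. This happens at step $u$ with probability at most $e_u=\mathbb E_\pi\mathrm{TV}(\pi(\cdot\mid s_u),\pi'(\cdot\mid s_u))$. The left side is therefore at most $(1-\gamma)\sum_t\gamma^t\sum_{u\le t}e_u=\sum_u\gamma^ue_u$, which is the right side. ∎

## 3 Relay-Mimic

### 3.1 Gated Students

A *gate* $p$ assigns a distribution over modes to each state. It defines a student $\pi_p$ through
$$z_t\sim p(\cdot\mid s_t),\qquad (a_t,y_{t+1})\sim E(\cdot,\cdot\mid s_t,z_t),\qquad s_{t+1}\sim P(\cdot\mid s_t,a_t),$$
with $(s_0,y_0)$ drawn as for the teacher. We call $y_t$ the *relayed mode*. The teacher would continue with $z_t=y_t$. The student discards $y_t$ and chooses afresh, so it is stationary.

Let $\nu^p$ be the discounted distribution of $(s_t,y_t)$ under the student.

**Lemma 2.** *For every gate $p$ and task $r$,*
$$J_r(\pi_p)-J_r(E)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V_r(s_t,z_t)-V_r(s_t,y_t)\big]=H\,\mathbb E_{(s,y)\sim\nu^p}\Big[\sum_zp(z\mid s)V_r(s,z)-V_r(s,y)\Big].$$
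*The first equality also holds for gates that depend on $t$.*

*Proof.* The teacher's Bellman equation gives
$$\mathbb E\,V_r(s_t,z_t)=(1-\gamma)\,\mathbb E\,r(s_t,a_t)+\gamma\,\mathbb E\,V_r(s_{t+1},y_{t+1}).$$
Multiply by $\gamma^t$, sum over $t$, and use $\mathbb E\,V_r(s_0,y_0)=J_r(E)$. ∎

This is a form of the performance difference lemma (Kakade & Langford, 2002). The student appears in it only through the gate and the sampling distribution. Its own value function is never needed.

### 3.2 Relay Regression Objective

Fix tasks $r_1,\dots,r_m$, and collect their critics and returns in vectors $V(s,z)$ and $J(\pi)$. Define the Boltzmann gate
$$p_\theta(z\mid s)\propto\exp\langle\theta,V(s,z)\rangle,\qquad\theta\in\mathbb R^m,$$
with student $\pi_\theta$ and distribution $\nu^\theta$. Relay-Mimic trains the gate to predict the relayed mode on the student's own trajectories:
$$\mathcal L(\theta';\theta)=\mathbb E_{(s,y)\sim\nu^\theta}\big[-\log p_{\theta'}(y\mid s)\big]+\frac\lambda2\|\theta'\|_2^2.$$
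We call $\theta$ *self-consistent* if it minimizes $\mathcal L(\cdot\,;\theta)$.

This is the regularized Actor-Mimic objective, with softmax sampling, in the MDP whose states are pairs $(s,y)$, whose actions are modes and whose expert plays $y$. For a team of stationary experts, the label after the first step is the expert that the student used one step earlier.

The property of the Boltzmann distribution that we need is the following. If $u\in\mathbb R^N$ and $p_z\propto e^{u_z}$, then
$$\langle p,u\rangle=\log\sum_ze^{u_z}-\mathrm{Entropy}(p)\ \ge\ \max_zu_z-\log N.\tag{1}$$

## 4 Properties of Relay-Mimic

### 4.1 A Given List of Tasks

Let $e(\theta)$ be the gradient of $\mathcal L(\cdot\,;\theta)$ at $\theta$. By convexity, $\theta$ is self-consistent exactly when $e(\theta)=0$.

**Theorem 1.** *For every teacher with $N$ modes and every $\lambda>0$, a self-consistent parameter exists. Moreover, every $\theta$ satisfies*
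$$\|J(\pi_\theta)-J(E)\|_2\le H\Big(\|e(\theta)\|_2+\sqrt{\lambda\log N}\Big).$$

*Proof.* Put $g(\theta)=(J(\pi_\theta)-J(E))/H\in[-1,1]^m$. Differentiating the cross-entropy and applying Lemma 2 gives $e(\theta)=g(\theta)+\lambda\theta$. By Lemma 1, the map $\theta\mapsto-g(\theta)/\lambda$ is continuous. It sends $[-1/\lambda,1/\lambda]^m$ into itself, so Brouwer's theorem gives a zero of $e$.

Lemma 2 and (1) give $\langle\theta,g(\theta)\rangle\ge-\log N$ for every $\theta$. Hence
$$\|g\|_2^2=\langle g,e\rangle-\lambda\langle g,\theta\rangle\le\|g\|_2\|e\|_2+\lambda\log N,$$
which implies $\|g\|_2\le\|e\|_2+\sqrt{\lambda\log N}$. ∎

The value of the imitation loss does not enter the bound. The gate may predict the relayed mode poorly, and $m$ parameters still suffice to match $m$ returns to any accuracy.

### 4.2 Performance Guarantee for All Efficient Tasks

The main result requires neither a list of tasks nor small critics.

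**Theorem 2.** *Let the environment have size at most $C$. Let $E$ be any mixture of $L$ teachers, each with $N$ modes and size at most $C$. For every $\epsilon\in(0,1)$ there is a stationary policy $\pi$ of size*
$$\tilde O\Big(\min\Big\{L,\frac C{\epsilon^2}\Big\}\cdot\frac{NCH^5}{\epsilon^4}\Big)$$
*such that*
$$|J_r(\pi)-J_r(E)|\le\epsilon\qquad\text{for every task }r\text{ of size at most }C.$$
*The hidden factors are polylogarithmic in $N$, $C$, $H$ and $1/\epsilon$.*

The proof is in Appendix A. It applies a fixed-point theorem on the simplex over all tasks of size $C$, whose dimension is exponential. The resulting gate depends on a single average of critics. That average is then replaced by polynomially many hard-wired rollouts of the teacher. The student is never called inside its own definition, which is why its size stays polynomial.

Since $C$ is only an upper bound, it can be increased to cover tasks of any chosen size. The theorem has three notable special cases.

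- **Teams of experts.** With $N=1$, any mixture of stationary experts has a stationary student whose size does not depend on the number of experts. Thus the occupancy measures of polynomial-size stationary policies form a convex set, up to computational indistinguishability and a polynomial increase in size.
- **Hierarchies.** A controller that switches among $N$ options can be flattened at a cost nearly linear in $N$.
- **Clocks.** Freezing a step counter after $\lceil H\log(1/\epsilon)\rceil$ steps changes each return by at most $\epsilon$. So every polynomial-size time-dependent policy has a polynomial-size stationary student.

### 4.3 Transferring Knowledge: Constrained Tasks

Consider maximizing $J_{r_0}$ subject to $J_{r_i}\ge c_i$ for $i=1,\dots,m$. For a nonempty class $\Pi$ of stationary policies, Lagrangian methods target the dual value
$$D(\Pi)=\inf_{\alpha\ge0}\ \max_{\pi\in\Pi}\Big[J_{r_0}(\pi)+\sum_i\alpha_i\big(J_{r_i}(\pi)-c_i\big)\Big].$$
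This can be much larger than the value of any feasible member of $\Pi$.

**Corollary 1.** *Suppose that the environment, the rewards and all members of $\Pi$ have size at most $C$, and that $D(\Pi)>-\infty$. Then some stationary policy of size $\tilde O((m+1)CH^5/\epsilon^4)$ has $J_{r_0}\ge D(\Pi)-\epsilon$ and $J_{r_i}\ge c_i-\epsilon$ for all $i$.*

*Proof.* The class $\Pi$ is finite. By linear programming duality, $D(\Pi)$ is the best value of a feasible mixture of its members. A basic optimal solution uses at most $m+1$ members. Apply Theorem 2 to that mixture. ∎

## 5 Limits of Merging

### 5.1 Size

The student in Theorem 2 contains the simulator, matches only efficient tasks, and grows with the number of modes. Each of these features reflects a real obstruction.

**Proposition 1.** *Let $\gamma=1/2$.*

*(a) For arbitrarily large $C$, there are an environment of size at most $C$, two constant experts and two tasks of size $O(\log C)$ such that every stationary policy matching the experts' uniform mixture within $1/200$ on both tasks has size $\Omega(C/\log^2C)$.*

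*(b) Suppose that pseudorandom generators secure against polynomial-size circuits exist. Then there is a family of polynomial-size environments with two constant experts in which no polynomial-size stationary policy has occupancy measure within total variation $1/200$ of that of their uniform mixture.*

*(c) Suppose that some polynomial-time function on $b$ bits requires size $2^{\Omega(b)}$ to invert with probability $1/2$. Then there are an environment, one task and a teacher with $N=2^b$ modes, all of size $\mathrm{poly}(b)$, such that every stationary policy matching the teacher within $1/8$ has size $N^{\Omega(1)}$.*

The proof is in Appendix B. Part (a) shows that a merged agent may need nearly as much knowledge as the simulator holds, even when its experts need none.

### 5.2 Training

Theorem 1 builds a student from the experts' outputs alone, but obtains it from Brouwer's theorem. We now show that every method restricted to those outputs must solve an equally hard problem.

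The problem **Merge** takes an explicitly tabulated MDP with rational data, $m$ tasks, $N$ stationary experts and a rational $\epsilon>0$. Let $E$ be the experts' uniform mixture. Call two states *alike* if each expert has the same action distribution at both, and the same Q-value at both for every task and action. A solution is a stationary policy that acts identically on alike states and satisfies $\|J(\pi)-J(E)\|_\infty\le\epsilon$.

**Theorem 3.** *Merge always has a solution and is PPAD-complete. Hardness holds with two actions, two constant experts, a fixed discount factor and $\epsilon=\Theta(1/m)$.*

The proof is in Appendix C. Together with Theorem 1, it shows that finding $\theta$ with $\|e(\theta)\|_2\le\epsilon/(4H)$ at weight decay $\lambda=\epsilon^2/(16H^2)$ is PPAD-hard. A contraction argument, such as the one given for Actor-Mimic, needs the weight decay to be large relative to the sensitivity of the sampling distribution. At the weight decay used here to match returns, no polynomial-time procedure reaches the fixed point unless PPAD is tractable.

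The difficulty comes from using the same gate at every step.

**Proposition 2.** *Given a teacher and its critics for $m$ tasks, a polynomial-time algorithm uses $\tilde O(mH^3/\epsilon^2)$ episodes of length $\tilde O(H)$ and returns time-dependent gates whose student $\pi$ satisfies $\mathbb E\|J(\pi)-J(E)\|_2\le\epsilon$.*

The proof is in Appendix D. The number of episodes does not depend on the number of states or modes.

## 6 Related Work

The sufficiency of memoryless policies goes back to Derman & Strauch (1966). Altman (1999) treats the discounted stationary form, and Laroche et al. (2022) treat general spaces. These results place no bound on the complexity of the policy. Many algorithms for apprenticeship learning and for constrained or convex objectives return mixtures (Abbeel & Ng, 2004; Miryoosefi et al., 2019; Zahavy et al., 2021), and Theorem 2 applies to their outputs. Paternain et al. (2019) bound the duality gap for parameterizations that uniformly approximate every policy. Corollary 1 replaces that assumption with an efficient simulator and a polynomial increase in size. Ghugare et al. (2026) study how computation limits the policies an agent can express.

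Student sampling comes from DAgger (Ross et al., 2011), and our objective follows Parisotto et al. (2016). Di et al. (2026) analyze how distillation losses pool the predictions of several teachers. Matching moments of an expert's Q-functions on the student's states is one of the approaches classified by Swamy et al. (2021). For one task, choosing among experts by their values is the idea behind generalized policy improvement (Barreto et al., 2017). That controls one linear combination of returns, whereas the fixed point here controls all of them together. Proposition 2 combines forward training (Ross & Bagnell, 2010) with approachability (Blackwell, 1956).

The closest predecessors of Theorem 2 are in complexity theory. The regularity lemma of Trevisan et al. (2009) and the leakage simulation lemma of Jetchev & Pietrzak (2014) show that a short hidden variable can be simulated well enough to fool small tests, under a fixed input distribution. Applied step by step, they yield a student with a clock. For a stationary student, the input distribution depends on the gate being constructed. Fixing the teacher's distribution instead makes the tests depend on the student's own value function, so each round of the usual boosting construction multiplies the size. Our proof avoids both forms of circularity. Its sampling steps follow Lipton & Young (1994). The one-way function example in Proposition 1(c) is of a familiar kind, and Halpern et al. (2016) discuss why bounded players need memory.

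Daskalakis et al. (2023) separate stationary from nonstationary equilibria in games with several players by a PPAD-hardness result. Theorem 3 and Proposition 2 give a similar separation for one agent. Cheng et al. (2020) connect online imitation to general equilibrium problems. Banijamali et al. (2018) show that optimizing over state-independent blends of policies is NP-hard. In Merge, a solution is guaranteed to exist.

## 7 Discussion

We have shown that short memory and commitment to an expert give a polynomial-size agent no advantage in expected return that a polynomially larger stationary agent cannot recover. When the experts' critics are available, the student needs only one additional parameter per task.

The results have limits. They concern expected returns in fully observed environments, and they match the team as a whole, since conflicting specialists cannot all be matched at once. Theorem 2 is an existence theorem, and its exponents in $H$ and $1/\epsilon$ are not optimized. Theorem 3 covers students that see only the experts' outputs. Whether a stationary student that calls the simulator at decision time can always be found efficiently remains open.

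## Appendix A: Proof of Theorem 2

Let $\mathcal R$ consist of all tasks $r$ of size at most $C$ together with their complements $1-r$. Then $\log|\mathcal R|=O(C\log C)$. Each of the first four steps below changes every return in $\mathcal R$ by at most $\epsilon/4$.

**Step 1: reducing the number of teachers.** If $L>C/\epsilon^2$, draw $O(\epsilon^{-2}\log|\mathcal R|)$ teachers independently from the mixture. By Hoeffding's inequality and a union bound, some draw has a uniform mixture within $\epsilon/4$ of $E$ on all of $\mathcal R$. Replace $E$ by that mixture.

In either case, $E$ is now a teacher with
$$M=\tilde O\big(N\min\{L,C/\epsilon^2\}\big)$$
modes. A run started in a given mode calls only one of the original teachers.

**Step 2: a fixed point over all tasks.** Set $\beta=4H\log(2M)/\epsilon$. For a distribution $w$ on $\mathcal R$, define
$$V_w=\sum_rw_rV_r,\qquad p_w(z\mid s)\propto e^{\beta V_w(s,z)},\qquad G_r(w)=J_r(\pi_{p_w})-J_r(E).$$
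By Lemma 2 and (1), every $w$ satisfies
$$\langle w,G(w)\rangle=H\,\mathbb E_{\nu^{p_w}}\Big[\sum_zp_w(z\mid s)V_w(s,z)-V_w(s,y)\Big]\ge-\frac{H\log M}\beta\ge-\frac\epsilon4.$$

The function $G$ is continuous by Lemma 1. Brouwer's theorem therefore gives a fixed point $w$ of the map that sends $w$ to the Euclidean projection of $w-G(w)$ onto the simplex. The optimality condition for this projection reads
$$\langle G(w),w'-w\rangle\ge0\qquad\text{for every distribution }w'.$$
Taking $w'$ to be a point mass gives $G_r(w)\ge\langle w,G(w)\rangle\ge-\epsilon/4$ for all $r\in\mathcal R$. Since $G_{1-r}=-G_r$, we obtain $|G_r(w)|\le\epsilon/4$.

Fix this $w$, and let $d$ be the occupancy measure of $\pi_{p_w}$.

**Step 3: replacing the critics by fixed rollouts.** A *probe* $\xi$ consists of three independently drawn parts:

- a task $r\sim w$;
- a time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$;
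- a sequence of coins for the teacher and the simulator.

Let $X_\xi(s,z)=r(s_\tau,a_\tau)$ on the teacher's run from $(s,z)$ with these coins. Then $X_\xi\in[0,1]$, $\mathbb E_\xi X_\xi(s,z)=V_w(s,z)$ and $\mathbb E[\tau+1]=H$.

Draw $K=\lceil18H^2\beta^2\log(2M)/\epsilon^2\rceil$ independent probes and put $\hat V=K^{-1}\sum_iX_{\xi_i}$. For each fixed $s$, Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_z|\hat V(s,z)-V_w(s,z)|\le\sqrt{\frac{\log(2M)}{2K}}\le\frac\epsilon{6H\beta}.$$
The distribution $d$ does not depend on the probes. By two applications of Markov's inequality, some choice of probes satisfies both
$$\mathbb E_{s\sim d}\max_z|\hat V(s,z)-V_w(s,z)|\le\frac\epsilon{2H\beta}\qquad\text{and}\qquad\sum_{i=1}^K(\tau_i+1)\le3KH.\tag{2}$$
Fix such a choice, and let $\hat p(z\mid s)\propto e^{\beta\hat V(s,z)}$.

At a point where the softmax equals $p$, its derivative in direction $h$ has entries $p_z(h_z-\langle p,h\rangle)$. The $\ell_1$ norm of this vector is at most the standard deviation of $h$ under $p$, and hence at most $\|h\|_\infty$. Integrating along a segment gives
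$$\mathrm{TV}\big(\hat p(\cdot\mid s),p_w(\cdot\mid s)\big)\le\frac\beta2\max_z|\hat V(s,z)-V_w(s,z)|.$$
The same bound holds for the induced action distributions. By (2) and Lemma 1, the occupancy measure of $\pi_{\hat p}$ is within total variation $\epsilon/4$ of $d$.

**Step 4: finite precision.** Given the $M$ scores $\hat V(s,z)$, arithmetic with $O(\log(MH/\epsilon))$ bits samples from $\hat p(\cdot\mid s)$ within total variation $\epsilon/(4H)$, using $\tilde O(M)$ gates. Let $\pi$ be the student with this rounded gate. By Lemma 1, its returns differ from those of $\pi_{\hat p}$ by at most $\epsilon/4$. The four errors sum to at most $\epsilon$.

**Step 5: size.** Hard-wire the probes. By (2), the score of one mode requires at most $3KH$ copies each of the simulator and of one original teacher. It also requires $K$ reward circuits and their average. This takes $\tilde O(KHC)$ gates. Computing all scores, sampling a mode and calling its teacher once therefore takes
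$$\tilde O(MKHC)=\tilde O(MCH^5/\epsilon^4)$$
gates. The inputs of this circuit are the current state and fresh coins, so the policy is stationary. ∎

## Appendix B: Proof of Proposition 1

With $\gamma=1/2$, steps $0$, $1$ and $2$ have occupancy weights $1/2$, $1/4$ and $1/8$. In each construction the states of different steps are distinct, and the process ends in an absorbing state. In parts (a) and (b), the actions are $\{0,1\}$, the initial state is fixed, and each expert always plays the same action.

**(a)** Let $f:\{0,1\}^n\to\{0,1\}$ be balanced. A first action $a$ leads to a state $x$ uniform on $f^{-1}(a)$. A second action $a'$ leads to a state that displays whether $a'=f(x)$. Lookup tables give a simulator of size at most $C=\Theta(n2^n)$. One task pays the first action, and the other pays the displayed bit.

A policy within $1/200$ of both returns takes each first action with probability within $0.01$ of $1/2$. It also plays $a'=f(x)$ with probability at least $0.96$. It therefore predicts $f$ on a uniform input with probability at least $0.95$, and it does so for some fixing of its coins.

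A deterministic circuit agrees this well with at most $2^{0.3\cdot2^n}$ functions. There are at least $2^{2^n}/(2^n+1)$ balanced functions, and $2^{O(S\log S)}$ circuits of size $S$. So some $f$ requires $S=\Omega(2^n/n)=\Omega(C/\log^2C)$.

**(b)** Take a generator from $n$ to $2n$ bits. First action $0$ leads to its output $x$ on a random seed, and first action $1$ leads to a uniform string $x$. Except with probability $2^{-n}$, the first action equals the indicator that $x$ is outside the generator's range. Under the mixture, so does the second action.

A policy within total variation $1/200$ takes each first action with probability at least $0.49$. Its second action equals that indicator with probability at least $0.98-2^{-n}$. Its second action, which is computed from $x$ alone, therefore distinguishes the generator from uniform with constant advantage.

**(c)** Let $f$ be the given function. The initial state is a uniform $u\in\{0,1\}^b$, and the next state is $f(u)$. There, an action $a\in\{0,1\}^b$ is rewarded if $f(a)$ equals the displayed value. A teacher that stores $u$ has return $1/4$. A stationary policy with return at least $1/8$ inverts $f$ with probability at least $1/2$. ∎

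## Appendix C: Proof of Theorem 3

### C.1 Existence and Membership

We use the following result of Etessami & Yannakakis (2010). Consider a family of maps from a cube to itself that can be evaluated in polynomial time at rational points, with Lipschitz constants at most exponential in a polynomial of the input length. Then finding $x$ with $\|F(x)-x\|_\infty\le\eta$, for a given rational $\eta>0$, is in PPAD.

Set $\lambda=(\epsilon/H)^2$. For $x\in[-1,1]^m$, let $p_x(\cdot\mid s)$ be the Euclidean projection onto the simplex of the vector $u$ with entries $u_z=\langle x,V(s,z)\rangle/\lambda$. Alike states have equal critics, so $\pi_{p_x}$ acts identically on them.

Put $g(x)=(J(\pi_{p_x})-J(E))/H$ and $F=-g$. The map $F$ sends the cube into itself. It can be computed exactly by sorting and solving linear systems. Projection is nonexpansive, so Lemma 1 bounds its Lipschitz constant by $\mathrm{poly}(m,N)/\lambda$.

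The projection maximizes $\langle p,u\rangle-\|p\|_2^2/2$, so $\langle p,u\rangle\ge\max_zu_z-1/2$. Lemma 2 then gives $\langle x,g(x)\rangle\ge-\lambda/2$. If $\|x+g(x)\|_\infty\le\lambda/(2m)$, it follows that
$$\|g\|_2^2=\langle g,x+g\rangle-\langle g,x\rangle\le\lambda.$$
Thus $\pi_{p_x}$ solves Merge. Such an $x$ exists by Brouwer's theorem.

### C.2 Hardness

We reduce from Pure-Circuit. An instance has $n$ nodes, each of which is the output of exactly one gate and the input of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

- **NOT:** input $0$ forces output $1$, and input $1$ forces output $0$.
- **NOR:** two inputs equal to $0$ force output $1$, and any input equal to $1$ forces output $0$.
- **PURIFY:** at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022, Corollary 2.3).

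For each node $w$, let $u(w)$ and $v(w)$ be the inputs of the gate that outputs $w$, with $u(w)=v(w)$ if that gate has one input. Each node occupies at most four of these $2n$ slots. Fix the constants
$$K=5000,\qquad\gamma=1-\frac1{1000K},\qquad W=\frac{\gamma^{2K}}{1-\gamma},\qquad q=\frac\gamma{\gamma+W}.$$
Then $W\ge998K$, and $\kappa:=qW=(1-q)\gamma$ is at least $1/2$.

**The environment.** The actions are $\pm1$, and each of the two experts always plays one of them. There is a start state and an absorbing state. Every other state carries a *mark* $(j,\sigma)\in[n]\times\{\pm1\}$.

Define signed rewards $\tilde r_0=a$ at the start state and $\tilde r_j=\sigma a$ at states marked $(j,\sigma)$. They are zero elsewhere. The $m=n+1$ tasks are $r_i=(1+\tilde r_i)/2$. Writing $U_i=\mathbb E\sum_t\gamma^t\tilde r_i(s_t,a_t)$, we have $J_{r_i}=1/2+(1-\gamma)U_i/2$.

There are two kinds of episode.

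1. With probability $1-q$, the episode begins at the start state. Action $a$ leads to a state marked $(j,a)$ with $j$ uniform. The process is absorbed after the next action.
2. With probability $q$, the episode tests a uniformly chosen node $w$. It presents $K$ states marked with $u(w)$ and then $K$ states marked with $v(w)$, each with a fresh uniform sign. It records the two averages $\hat x_u,\hat x_v$ of $\sigma a$, and then declares *low* or *high*. After *high*, it is absorbed. After *low*, it presents states marked with $w$ forever, again with fresh uniform signs.

For an output of NOT or NOR, the declaration is *low* exactly when $\max(\hat x_u,\hat x_v)\ge0.75$. For the first output of PURIFY it is *low* exactly when $\hat x_u<0.65$, and for the second exactly when $\hat x_u<0.85$. The state stores the tested node, a bounded step count and the running sums. So the MDP has $O(n)$ states.

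**States with the same mark are alike.** From any marked state, all later signs are fresh and uniform. A constant expert therefore has expected future signed reward zero in every task, whatever the current action. Its Q-values depend only on the current mark and action.

**The returns.** Set $\epsilon=(1-\gamma)/(800n)$, and let $\pi$ solve Merge. Let $b$ be its mean action at the start state and $\alpha_{j,\sigma}$ its mean action at mark $(j,\sigma)$. Put
$$x_j=\frac{\alpha_{j,+}-\alpha_{j,-}}2,\qquad c_j=\frac{\alpha_{j,+}+\alpha_{j,-}}2.$$
Both lie in $[-1,1]$. Let $\ell_j$ be the probability that a test of node $j$ declares *low*.

In a test, each presentation of $j$ has conditional mean $\sigma a$ equal to $x_j$. Summing over the two kinds of episode gives
$$U_0(\pi)=(1-q)b,\qquad U_j(\pi)=\frac\kappa n\Big[x_j+bc_j+x_j(\ell_j+\rho_j)\Big].$$
Here $\rho_j$ accounts for presentations of $j$ as an input, and $0\le\rho_j\le4K/W<0.005$. The mixture has $U_0(E)=0$ and $U_j(E)=\kappa/n$.

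By the choice of $\epsilon$, each $U_i$ is matched within $1/(400n)\le\kappa/(200n)$. Hence $|b|\le0.005$ and $|x_j(1+\ell_j)-1|\le0.015$, so
$$\Big|x_j-\frac1{1+\ell_j}\Big|\le0.015.\tag{3}$$

**Decoding.** Assign $0$ to node $j$ if $x_j\le0.55$, assign $1$ if $x_j\ge0.95$, and assign $\bot$ otherwise. By (3), $\ell_j\ge0.98$ implies value $0$, and $\ell_j\le0.02$ implies value $1$.

Each recorded average is a mean of $K$ independent signs with expectation $x_u$ or $x_v$. By Hoeffding's inequality, both averages are within $0.05$ of their expectations with probability at least $1-4e^{-6.25}>0.98$. The declarations below hold on this event.

- **NOT and NOR.** If all inputs have value $0$, both averages are at most $0.6$. The declaration is *high*, so the output has value $1$. If some input has value $1$, its average is at least $0.9$. The declaration is *low*, so the output has value $0$.
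- **PURIFY.** An input of value $0$ makes both declarations *low*, and an input of value $1$ makes both *high*. For an arbitrary input, $x_u\ge0.75$ makes the first declaration *high*, and $x_u<0.75$ makes the second *low*. So at least one output is in $\{0,1\}$.

The assignment satisfies every gate. ∎

## Appendix D: Proof of Proposition 2

Let $T=\lceil H\log(2H\sqrt m/\epsilon)\rceil$ and $n=\lceil16mH^2/\epsilon^2\rceil$. We construct gates $p_0,\dots,p_{T-1}$ in order, and use any gate afterwards.

Once the gates before step $t$ are fixed, so is the law of $(s_t,y_t)$. Draw $n$ independent samples $(s^i,y^i)$ from it, using one episode for each. Starting from $D^0=0$, set
$$z^i=\arg\max_z\langle D^{i-1},V(s^i,z)\rangle,\qquad u^i=V(s^i,y^i)-V(s^i,z^i),\qquad D^i=D^{i-1}+u^i,$$
with a fixed rule for ties. The gate $p_t$ draws $i$ uniformly from $[n]$ and selects $\arg\max_z\langle D^{i-1},V(s,z)\rangle$.

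Since $\langle D^{i-1},u^i\rangle\le0$ and $\|u^i\|_2^2\le m$, we have $\|D^n\|_2\le\sqrt{mn}$. Let $\bar u^i$ be the conditional mean of $u^i$ given all earlier samples. Orthogonality of martingale differences gives $\mathbb E\|\sum_i(u^i-\bar u^i)\|_2\le\sqrt{mn}$.

On a fresh run of the trained student, the mean of $V(s_t,z_t)-V(s_t,y_t)$ is $-n^{-1}\sum_i\bar u^i$. Its expected norm is therefore at most $2\sqrt{m/n}$. For $t\ge T$ the norm is at most $\sqrt m$. Lemma 2 now yields
$$\mathbb E\|J(\pi)-J(E)\|_2\le2H\sqrt{m/n}+H\sqrt m\,\gamma^T\le\epsilon.$$
The algorithm uses $nT$ episodes of length at most $T$. ∎
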